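# THE SIZE OF THE QUADRATIC NORMAL FORM OF DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We study how many variables are needed to turn a polynomial system of ordinary differential equations into a quadratic one, when the new variables are monomials in the old ones. The known general bound is exponential in the dimension, and Hemery, Fages and Soliman conjectured that exponential growth is unavoidable even for sparse systems.

We disprove this conjecture. For $n$ equations with $m$ terms of degree at most $d$, we show that $O(n+m(m+n)\log^2 d)$ monomials always suffice. The system proposed in the conjecture needs only $O(n\log^2 n)$. It follows that deciding whether a given number of monomials suffices is NP-complete, even with binary exponents.

Two families of examples limit further improvement. Some systems with at most $m$ terms and variables and degree $O(\log^2 m)$ need $\Omega(m^2/\log\log m)$ monomials. Our upper bound also has the finer form $O(n+\tau\log^2 d)$, where $\tau$ essentially counts the products in the expanded second derivative, and some systems need $\Omega(\tau(\log d/\log\log d)^2)$ monomials.

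Finally, we admit new variables that are not monomials. If the right-hand side is a feedforward network of $p$ product, reciprocal, exponential, logarithm, sine, cosine or tanh units, then $O((n+p)^2)$ variables suffice at any depth.

# 1. INTRODUCTION

A differential equation is a precise form of a priori knowledge about a process, and it can be built directly into a neural network. In [Cozz95], Cozzio-Büeler derives the structure and the weights of such networks from the Taylor coefficients of the solution. His method starts by rewriting the equation. Nonlinear functions are replaced by new variables until the system is polynomial. Products can then be replaced until it is quadratic, which gives the normal form or *Riccati form* of Kerner [Kern81].

Every variable of the rewritten system receives a network of its own, so the number of new variables matters. Section 4.5 of [Cozz95] shows a scalar equation growing to seven variables, and this growth is one of the reasons given there for stopping at the polynomial form. The true cost of the Riccati form is not determined there. Later work suggested that it is exponential, even for systems with two terms per equation [Heme20].

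We show that the cost of monomial substitution is polynomial, and we determine its worst case up to iterated logarithms in two regimes. Table 1.1 lists the results. Here $n$ is the number of equations, $m$ the number of terms and $d$ the degree. The quantity $\tau\le m(m+n)$ is defined in (2-2).

| Systems | New variables | Always sufficient | Necessary for some systems |
|---|---|---|---|
| Polynomial | Monomials | $O(n+\tau\log^2 d)$ | $\Omega(\tau(\log d/\log\log d)^2)$ |
| Polynomial, $n\le m$, $d\le 32\log^2 m$ | Monomials | $O(m^2(\log\log m)^2)$ | $\Omega(m^2/\log\log m)$ |
| Network of $p$ units from table 5.1 | Polynomials in unit values and auxiliary functions | $O((n+p)^2)$ | Not determined |

Table 1.1 : Number of variables of the Riccati form

Chapter 2 fixes the terminology and reviews earlier work. Chapter 3 gives the construction and its consequences for two conjectures of [Heme20]. Chapter 4 proves the lower bounds. Chapter 5 treats nested nonlinear functions, and chapter 6 lists what remains open. All logarithms in estimates have base 2.

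# 2. TRANSFORMATION INTO RICCATI FORM

## 2.1 Basic Definitions

Assume we are given a system (2-1) of real polynomials of total degree at most $d$, where $d\ge2$.

$$x_i'=P_i(x_1,\dots,x_n),\quad i=1..n \tag{2-1}$$

Monomials have nonnegative integer exponents, and the constant 1 counts as a monomial. Let $F_i$ be the set of monomials occurring in $P_i$, let $F$ be the union of these sets, and let $m=\sum_i|F_i|$. We define

$$\tau=\sum_{\mu\in F}\ \sum_{i:\,x_i\mid\mu}\bigl(|F_i|+1\bigr)\ \le\ m(m+n). \tag{2-2}$$

Apart from the summand 1, this is the number of products obtained by differentiating each monomial of the system once more.

A finite set $S$ of monomials is called a *Riccati set* if it satisfies two conditions:

1) $S$ contains $1,x_1,\dots,x_n$.

2) For every $w\in S$, each monomial occurring in $w'=\sum_j P_j\,\partial w/\partial x_j$ is a product of two members of $S$.

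The nonconstant members of $S$ then obey a system of degree at most two. With consistent initial values, this system reproduces the solutions of (2-1). We write $R(P)$ for the least size of a Riccati set, so that the smallest such system has $R(P)-1$ variables. In the recent literature it is called an *optimal monomial quadratization*.

For example, the system $x'=a$, $a'=-2a^3x$ from [Cozz95] has the Riccati set $\{1,x,a,a^2,a^2x\}$. With $b=a^2$ and $c=a^2x$, we get

$$x'=a,\quad a'=-2ac,\quad b'=-4bc,\quad c'=ab-4c^2. \tag{2-3}$$

## 2.2 Monomial Substitutions

In [Caro05], Carothers, Parker, Sochacki and Warne prove $R(P)\le\prod_i(d_i+1)$, where $d_i\ge1$ bounds the degree of the system in $x_i$. In [Heme20], Hemery, Fages and Soliman show that minimizing the number of variables is NP-hard. Their Conjecture 1 states that system (2-4) requires exponentially many variables.

$$x_i'=x_{i+1}^2+\prod_{j=1}^n x_j^2,\quad i=1..n,\quad x_{n+1}=x_1 \tag{2-4}$$

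Their Conjecture 2 states that the associated decision problem is NEXP-complete when the system is given as a list of terms.

In [Bych21], Bychkov and Pogudin compute optimal Riccati sets by branch and bound. They ask for a finite set of monomials that is guaranteed to contain an optimal one. In their survey [Kram25], Kramer and Pogudin report that they know no tighter general bound than that of [Caro05], and that the exponential conjecture is open.

## 2.3 Other Substitutions

If negative exponents are allowed, $m$ new variables suffice ([Bych21], Proposition 1). These variables may be undefined where a coordinate vanishes. Quadratic descriptions are also easier to obtain if algebraic constraints may accompany the differential equations (see [Gu11]), but the design method of [Cozz95] needs an explicit system. In [Alau21], Alauddin shows that general polynomials can be more economical than monomials for scalar equations.

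# 3. CONSTRUCTION OF SMALL RICCATI SETS

## 3.1 Motivation

Differentiating a long monomial removes one variable and inserts a monomial of the system in its place. We may think of the result as a word with one defect. Repeated differentiation creates more defects, and there are exponentially many ways to place them.

A Riccati set, however, only has to contain two factors of each new word. A word with two defects can be cut between them, which leaves two words with one defect each. If we always cut at a dyadic point, few endpoints occur around each defect.

Dyadic cutting is a standard device for range queries (see [Yao82]). In [Bukh24], Bukh, van Hintum and Keevash use it to remove negative numbers from additive bases. Here we need a family of pieces that remains closed when the cutting is repeated.

## 3.2 Windows and Exponents

Let $\lambda=\lceil\log d\rceil$. The integers in $[0,2^\lambda)$ are called *positions*. A *dyadic interval* is an interval $[a2^b,(a+1)2^b)\subseteq[0,2^\lambda)$ with integers $a,b\ge0$.

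A *window* of the position $p$ is an interval $[l,r)$, where $l$ is the left end of a dyadic interval containing $p$, and $r$ is the right end of a possibly different dyadic interval containing $p$. Every position has at most $(\lambda+1)^2$ windows, and the full interval is one of them.

*Lemma* (3.1): If $W$ is a window of $p$ and $q\in W\setminus\{p\}$, then $W$ is the disjoint union of a window of $p$ and a window of $q$.

Proof:

By reflection we may assume $p<q$. Let $W=[l,r)$. A dyadic interval that contains $p$ and ends at $r$ also contains $q$, so $r$ is an admissible right end for $q$.

Let $c$ be the midpoint of the smallest dyadic interval containing both $p$ and $q$. Its left half contains $p$ and ends at $c$. Its right half contains $q$ and starts at $c$. Hence $[l,c)$ is a window of $p$ and $[c,r)$ is a window of $q$. ❑

High powers of one variable are handled separately. For $2\le e\le d$, let $H(e)$ be the set of all numbers not exceeding $e-2$ that have one of the forms

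$$2^a\left\lfloor\frac{e-2}{2^a}\right\rfloor\quad\text{or}\quad 2^a-1,\qquad a=0..\lambda. \tag{3-1}$$

This set contains $e-2$ and has at most $2(\lambda+1)$ elements. We put $H(1)=\emptyset$.

*Lemma* (3.2): For every positive $c\in H(e)$, the number $c-1$ is a sum of two members of $H(e)$.

Proof:

If $c=2^a-1$, then $c-1=2\,(2^{a-1}-1)$. Otherwise, $c$ arises from $e-2$ by clearing its lowest binary digits. Let $2^b$ be the lowest nonzero binary digit of $c$, so that $b<\lambda$. Then $c-2^b$ has the first form in (3-1) with $a=b+1$, and $c-1=(c-2^b)+(2^b-1)$. ❑

## 3.3 Choice of the New Variables

*Theorem* (3.3): Every system (2-1) has a Riccati set $S$ of monomials of degree less than $2d$ with

$$|S|\ \le\ 1+n+2\tau(\lambda+1)(\lambda+2),\qquad\lambda=\lceil\log d\rceil. \tag{3-2}$$

In particular, $R(P)=O(n+m(m+n)\log^2 d)$.

Proof:

1) *Construction*: Write each nonconstant $\mu\in F$ as $u_0^{e_0}\cdots u_{k-1}^{e_{k-1}}$, with distinct variables $u_p$ and positive exponents. Since $k\le d$, the indices are positions. For $p<k$ and a window $W$ of $p$, put

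$$\mu[W,p]=\prod_{q\in W,\ q<k,\ q\ne p}u_q^{e_q}. \tag{3-3}$$

Let $u_p=x_i$ and $e=e_p$. For every $\nu\in F_i\cup\{1\}$, we introduce two types of monomials:

$$\begin{aligned}&\text{Type I:}&&\mu[W,p]\cdot x_i^c\cdot\nu,&&W\text{ a window of }p,\ \ c\in\{0,e-1\}\\&\text{Type II:}&&x_i^c\cdot\nu,&&c\in H(e)\end{aligned} \tag{3-4}$$

Let $S$ consist of these monomials, for all $\mu$ and $p$, together with $1,x_1,\dots,x_n$.

There are at most $\tau$ triples $(\mu,p,\nu)$. Each contributes at most $2(\lambda+1)^2+2(\lambda+1)$ monomials, all of degree less than $2d$. This proves (3-2).

Taking the full window and $c=e-1$ shows that

$$\mu\kappa/x_j\in S\quad\text{whenever }\mu\in F,\ \ x_j\mid\mu,\ \ \kappa\in F_j\cup\{1\}. \tag{3-5}$$

2) *Original variables*: Every nonconstant $\mu\in F$ equals $x_j\cdot(\mu/x_j)$ for some $j$. Both factors lie in $S$ by (3-5).

3) *Type I*: Let $w=\mu[W,p]\,x_i^c\,\nu$. Every monomial of $w'$ has the form $w\kappa/x_j$ with $x_j\mid w$ and $\kappa\in F_j$. The variable $x_j$ divides at least one of the three factors of $w$.

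If $x_j$ divides $\nu$, then $\nu\in F$ and

$$w\kappa/x_j=\bigl(\mu[W,p]\,x_i^c\bigr)\cdot\bigl(\nu\kappa/x_j\bigr).$$

The first factor is of type I, and the second lies in $S$ by (3-5).

If $x_j$ divides $x_i^c$, then $j=i$ and $c=e-1\ge1$. We obtain a product of types I and II:

$$w\kappa/x_j=\bigl(\mu[W,p]\,\nu\bigr)\cdot\bigl(x_i^{e-2}\kappa\bigr).$$

If $x_j$ divides $\mu[W,p]$, then $x_j=u_q$ for some $q\in W\setminus\{p\}$. Lemma (3.1) splits $W$ into a window $W_1$ of $p$ and a window $W_2$ of $q$. This gives two factors of type I:

$$w\kappa/x_j=\bigl(\mu[W_1,p]\,x_i^c\,\nu\bigr)\cdot\bigl(\mu[W_2,q]\,x_j^{e_q-1}\,\kappa\bigr).$$

4) *Type II*: Let $w=x_i^c\nu$. If $x_j$ divides $\nu$, we use $w\kappa/x_j=x_i^c\cdot(\nu\kappa/x_j)$ and (3-5). Otherwise $j=i$ and $c\ge1$. Lemma (3.2) gives $c-1=c_1+c_2$ with $c_1,c_2\in H(e)$, and $w\kappa/x_j=(x_i^{c_1}\nu)\cdot(x_i^{c_2}\kappa)$. ❑

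Note that the construction involves no search and does not depend on the values of the coefficients.

## 3.4 Example

For system (2-4) with $n\ge2$, every $F_i$ has two elements. The $n$ squares contribute $3n$ to $\tau$, and so does the long product. Thus $\tau=6n$ and $d=2n$.

*Corollary* (3.4): System (2-4) has a Riccati set of size $O(n\log^2 n)$. Conjecture 1 of [Heme20] is false.

For $n=64$, bound (3-2) gives at most 55360 variables, whereas the bound of [Caro05] exceeds $10^{30}$. The resulting system is valid for all initial values. Moreover, theorem (3.3) excludes exponential growth in the input length for every other family of systems given as lists of terms.

## 3.5 Finding the Smallest Riccati Set

An optimal Riccati set may contain exponents larger than those of the given system [Bych21]. We bound them with the following result.

*Theorem* (3.5) (*Papadimitriou*, see [Papa81]): Consider $v$ linear equations in $u$ unknowns, whose coefficients and right-hand sides are integers of absolute value at most $a$. If there is a solution in nonnegative integers, then there is one with all entries at most $u(va)^{2v+1}$.

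*Theorem* (3.6): Let (2-1) be given as a list of terms with rational coefficients and binary exponents, of total length $\ell$. Then some smallest Riccati set has all exponents at most $2^{\ell^{O(1)}}$. Deciding whether $R(P)\le K$ for a given integer $K$ is NP-complete.

Proof:

1) *Exponents*: Write $P_i=x_i\sum_{\delta\in\Delta}c_{i,\delta}\,x^\delta$, where $\Delta$ is a set of at most $m$ integer vectors. Then

$$(x^\alpha)'=\sum_{\delta\in\Delta}\Bigl(\sum_i\alpha_i c_{i,\delta}\Bigr)x^{\alpha+\delta}. \tag{3-6}$$

Let $\alpha^1,\dots,\alpha^N$ be the exponent vectors of a smallest Riccati set. By theorem (3.3), $N$ is polynomial in $\ell$.

For every index $j$ and every $\delta$, either $\sum_i\alpha^j_ic_{i,\delta}=0$, or $\alpha^j+\delta=\alpha^k+\alpha^l$ for some $k,l$. We record one valid equation for each pair $(j,\delta)$. We add the equations that fix the exponent vectors of $1,x_1,\dots,x_n$.

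Now regard the entries of the $\alpha^j$ as unknowns. After clearing denominators, we have polynomially many linear equations with coefficients of polynomial length. Every nonnegative integer solution describes a Riccati set with at most $N$ members. Theorem (3.5) supplies a solution of polynomial length.

2) *Membership in NP*: Such a set can be guessed and then checked with (3-6).

3) *Hardness*: We use a simplified form of the vertex cover reduction in [Heme20]. For a graph, let $z'=\sum x_ix_jy$, summed over the edges $\{i,j\}$, and let $x_i'=y'=0$.

A vertex cover $C$ gives a Riccati set with the new members $x_iy$, $i\in C$. Conversely, each edge forces one of $x_iy$, $x_jy$, $x_ix_j$, $x_ix_jy$ into any Riccati set. Choosing one vertex from each such member gives a cover. The least number of new members therefore equals the size of a minimum vertex cover. ❑

The exponent bound provides the finite search space requested in [Bych21], although it is too large for practical use. Steps 1 and 2 also apply if only one output variable has to be kept, as in [Heme20]. Since NP differs from NEXP [Seif78], Conjecture 2 of [Heme20] is false for monomial substitutions.

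# 4. LIMITS OF MONOMIAL SUBSTITUTION

## 4.1 Test Systems

Let $T$ be a family of subsets of a finite set $V$, and let $\theta$ be a positive integer. We write $x^A=\prod_{i\in A}x_i$. Both lower bounds use systems of the form (4-1).

$$z'=\sum_{A\in T}x^A,\qquad x_i'=\sum_{b=1}^{\theta}y_{i,b},\qquad y_{i,b}'=0,\qquad i\in V,\ b=1..\theta \tag{4-1}$$

The $\theta$ copies make every monomial that contains a variable $y_{i,b}$ expensive. The next lemma expresses this in terms of sets.

*Lemma* (4.1): Let $S$ be a Riccati set of (4-1), and let $S_0=\{A\subseteq V: x^A\in S\}$. There are families $S_i$ of subsets of $V\setminus\{i\}$, for $i\in V$, with $\sum_{i\in V}|S_i|\le2|S|/\theta$ and the following properties:

a) Every $A\in T$ is a disjoint union of two members of $S_0$.

b) If $A\in S_0$ and $i\in A$, then $A\setminus\{i\}$ is a disjoint union of a member of $S_0$ and a member of $S_i$.

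c) Provided that $|S|<\theta^2/2$: if $C\in S_i$ and $j\in C$, then $C\setminus\{j\}$ is a disjoint union of a member of $S_i$ and a member of $S_j$.

Proof:

For each $i$, choose $y_i$ among $y_{i,1},\dots,y_{i,\theta}$, uniformly and independently. Put

$$S_i=\{C\subseteq V\setminus\{i\}:x^Cy_i\in S\}.$$

The expectation of $\sum_i|S_i|$ is at most $|S|/\theta$. The claimed bound therefore holds with probability at least $1/2$.

The probability that $S$ contains a monomial $x^Cy_iy_j$ with $i\ne j$ is at most $|S|/\theta^2$. If $|S|<\theta^2/2$, we can thus fix a choice that satisfies the bound and produces no such monomial. Otherwise we fix any choice that satisfies the bound.

Property a) follows by factoring the monomial $x^A$ of $z'$. Property b) follows by factoring the monomial $x^{A\setminus\{i\}}y_i$ of $(x^A)'$. For c), we factor the monomial $x^{C\setminus\{j\}}y_iy_j$ of $(x^Cy_i)'$. By our choice, $y_i$ and $y_j$ lie in different factors. ❑

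If property b) can only remove small pieces, the family $S_0$ must be large.

*Lemma* (4.2): Let $A\in S_0$, let $U\subseteq A$, and let $r$ be a positive integer. Assume that $|C\cap U|<r$ for all $i\in U$ and all $C\in S_i$ with $C\subseteq A$. Then

$$|S_0|\ \ge\ 2^{\lfloor|U|/(2r)\rfloor}. \tag{4-2}$$

Proof:

Let $j=\lfloor|U|/(2r)\rfloor$, where we may assume $j\ge1$. Take any $j$-element set $I\subseteq U$ and start with $A$. As long as the current set contains an element of $I$, apply b) to this element and pass to the resulting member of $S_0$.

There are at most $j$ steps, and each removes at most $r$ elements of $U$. We end with a set $B\in S_0$ such that $I\subseteq U\setminus B$ and $|U\setminus B|\le jr$. One such $B$ serves at most $\binom{jr}{j}$ sets $I$. Consequently,

$$|S_0|\ \ge\ \binom{|U|}{j}\Big/\binom{jr}{j}\ \ge\ \Bigl(\frac{|U|}{jr}\Bigr)^j\ \ge\ 2^j.$$

❑

## 4.2 Dependence on the Number of Terms

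We now choose $T$ so that a large piece is useful for only a few of its members.

*Theorem* (4.3): There is a constant $c>0$ such that, for every sufficiently large $m$, some system with at most $m$ terms, at most $m$ variables and degree at most $32\log^2 m$ satisfies

$$R(P)\ \ge\ c\,\frac{m^2}{\log\log m}. \tag{4-3}$$

Proof:

1) *Choice of the system*: Put

$$\rho=\lfloor\log m\rfloor-2,\quad N=2^\rho,\quad k=32\rho^2,\quad r=2\rho,\quad h=\lceil2\log(192\rho)\rceil.$$

Let $V$ consist of $k$ disjoint pairs. Form $N$ independent random sets, each by choosing one element of every pair uniformly and independently. The probability that some $r$-element set is contained in $h$ of them is at most

$$\binom{2k}{r}N^h\,2^{-rh}\ \le\ (96\rho)^r\,2^{-rh/2}\ \le\ 2^{-r}.$$

The probability that two of the sets coincide is at most $N^22^{-k}$. Hence there is a family $T$ of $N$ distinct $k$-element sets such that every $r$-element set lies in fewer than $h$ of them.

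We take system (4-1) with this family and $\theta=\lceil N/k\rceil$. It has degree $k$, it has $N+2k\theta$ terms, and it has $1+2k+2k\theta$ variables. For large $m$, the last two numbers are at most $4N\le m$.

2) *Counting*: Suppose a Riccati set satisfies $|S|<N^2/(8h)$, and take the families of lemma (4.1). Call a pair $(A,i)$ with $i\in A\in T$ *served* if some $C\in S_i$ satisfies $C\subseteq A$ and $|C|\ge r$.

Each pair $(i,C)$ serves fewer than $h$ pairs. The number of served pairs is therefore at most

$$h\sum_{i\in V}|S_i|\ \le\ \frac{2h|S|}{\theta}\ <\ \frac{Nk}{4}.$$

Some $A\in T$ thus belongs to fewer than $k/4$ served pairs. By a), it contains a set $A_0\in S_0$ with $|A_0|\ge k/2$.

Let $U$ be the set of all $i\in A_0$ for which $(A,i)$ is not served. Then $|U|\ge k/4$, and lemma (4.2) applies to $A_0$ and $U$. It gives $|S|\ge2^{k/(8r)}=N^2$, a contradiction.

Hence $R(P)\ge N^2/(8h)$. Since $N>m/8$ and $h=O(\log\log m)$, this proves (4-3). ❑

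For all systems within these limits on terms, variables and degree, theorem (3.3) gives $R(P)=O(m^2(\log\log m)^2)$. Since $m$ new variables suffice when negative exponents are allowed, forbidding them can almost square the size of the system.

## 4.3 Dependence on the Degree

The factor $\log^2 d$ in theorem (3.3) comes from the two endpoints of a window. We show that every family with the splitting property of lemma (3.1) pays almost the same price.

*Lemma* (4.4): Let $U$ be a finite set, let $q$ be a positive integer, and let $M=q^2$. For each $i\in U$, let $\mathcal D_i$ be a family of at most $M$ subsets of $U$, all containing $i$. Assume that whenever $D\in\mathcal D_i$ and $j\in D\setminus\{i\}$, the set $D$ is a disjoint union of a member of $\mathcal D_i$ and a member of $\mathcal D_j$. Then every set in these families has at most $(4M)^{2q+1}$ elements.

Proof:

We say that $i$ *owns* the members of $\mathcal D_i$. A *cut* of a set $E$ is a partition of $E$ into two nonempty parts. In each cut, we designate one part of size at least $|E|/2$ as *large* and the other as *small*.

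For an owner $i$ of $E$, let $A_i(E)$ be the set of cuts whose large part is owned by $i$. Let $B_i(E)$ be the set of cuts whose small part is owned by $i$. These two sets are disjoint, because $i$ lies in only one part of a cut. Each has at most $M$ elements. For distinct owners $i,j$ of $E$, the assumption gives

$$A_i(E)\cap B_j(E)\ne\emptyset\quad\text{or}\quad A_j(E)\cap B_i(E)\ne\emptyset. \tag{4-4}$$

1) *At most $3(M+1)^q$ owners of $E$ satisfy $|A_i(E)|\le q$.*

This is an instance of Tuza's inequality for set pairs [Tuza87], whose short proof we include. Color each cut red with probability $1/(M+1)$ and blue otherwise, independently. For each owner $i$, consider the event that all of $A_i(E)$ is red and all of $B_i(E)$ is blue. By (4-4), these events are pairwise disjoint. If $|A_i(E)|\le q$, the event has probability at least

$$(M+1)^{-q}\Bigl(1-\frac1{M+1}\Bigr)^M\ \ge\ \frac{1}{3(M+1)^q}.$$

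2) *If $I$ is a set of at least two owners of $E$, then some set of size at most $|E|/2$ is owned by at least $|I|/(4M)$ elements of $I$.*

By (4-4) and averaging, there is an $i\in I$ such that $A_i(E)$ meets $B_j(E)$ for at least $(|I|-1)/2\ge|I|/4$ elements $j\in I$. One of the at most $M$ cuts in $A_i(E)$ lies in $B_j(E)$ for at least $|I|/(4M)$ of these $j$. Its small part is the required set.

3) *Combination of the scales.*

Suppose that $D\in\mathcal D_i$ has more than $(4M)^{2q+1}$ elements. Each $j\in D\setminus\{i\}$ owns a set $D\setminus D'$ with $D'\in\mathcal D_i$. Some set $E_1$ therefore has at least $(|D|-1)/M\ge(4M)^{2q}$ owners.

We apply step 2 repeatedly, each time to the owners retained so far. After $q-1$ applications, we have sets $E_1,\dots,E_q$ with $|E_{a+1}|\le|E_a|/2$ and with at least $(4M)^{q+1}$ common owners.

This number exceeds $3q(M+1)^q$. By step 1, some common owner $j$ satisfies $|A_j(E_a)|>q$ for all $a$. The large parts of cuts of $E_a$ have sizes in $[\,|E_a|/2,\ |E_a|\,)$, and these ranges are disjoint for different $a$. Hence $j$ owns more than $q^2=M$ sets, a contradiction. ❑

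*Theorem* (4.5): Consider system (4-1) with $|V|=d$, $T=\{V\}$ and $\theta=d^2$. There is a constant $c>0$ such that, for all sufficiently large $d$,

$$R(P)\ \ge\ c\,\tau\left(\frac{\log d}{\log\log d}\right)^2. \tag{4-5}$$

Proof:

The system has degree $d$, and $\tau=d(\theta+1)+d\theta\le3d\theta$. Put

$$q=\left\lfloor\frac{\log d}{10\log\log d}\right\rfloor,\qquad M=q^2.$$

For large $d$, we have $4M\le\log^2 d$, and therefore $(4M)^{2q+1}\le d^{2/5}\log^2 d\le\sqrt d$.

Suppose a Riccati set satisfies $|S|<Md\theta/8$. Then $|S|<d^4/8<\theta^2/2$, so all of lemma (4.1) applies, and $\sum_i|S_i|<Md/4$. Fewer than $d/4$ elements $i$ satisfy $|S_i|>M$.

By a), there is a set $A\in S_0$ with $|A|\ge d/2$. The set $U=\{i\in A:|S_i|\le M\}$ thus has at least $d/4$ elements. For $i\in U$, define

$$\mathcal D_i=\{(C\cap U)\cup\{i\}:C\in S_i\}.$$

These families satisfy the assumption of lemma (4.4). Indeed, let $C\in S_i$ and $j\in C\cap U$. Property c) splits $C\setminus\{j\}$ into $C'\in S_i$ and $C''\in S_j$. Since $i\notin C$, the set $(C\cap U)\cup\{i\}$ is the disjoint union of $(C'\cap U)\cup\{i\}$ and $(C''\cap U)\cup\{j\}$.

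Lemma (4.4) now gives $|C\cap U|<\lfloor\sqrt d\rfloor$ for all $i\in U$ and $C\in S_i$. By lemma (4.2), $|S|\ge2^{\lfloor\sqrt d/8\rfloor}$. For large $d$, this contradicts $|S|<d^4/8$. Hence $R(P)\ge Md\theta/8\ge M\tau/24$. ❑

These systems satisfy $n\le\tau$. The exponent 2 in the bound $O(n+\tau\log^2 d)$ therefore cannot be lowered.

# 5. APPLICATION TO NESTED FUNCTIONS AND NEURAL NETWORKS

## 5.1 Motivation

So far, the system was given as a list of terms. If it comes from nested nonlinear functions, this list can already be exponentially long.

Take $x'=a_p$, where $a_0=x$ and $a_k=\tanh(a_{k-1})$. The transformation rules of [Cozz95], table 4.5, produce

$$x'=a_p,\qquad a_k'=(1-a_k^2)\cdots(1-a_1^2)\,a_p,\quad k=1..p. \tag{5-1}$$

The last equation has $2^p$ monomials, each of which must be a product of two members of a Riccati set. Thus $R(P)\ge2^{p/2}$. We avoid this growth by leaving the products unexpanded and using new variables that are not monomials.

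## 5.2 Chains

A *chain* of length $s$ on an open set $G\subseteq\mathbb R^n$ is a vector $g=(g_1,\dots,g_s)$ of smooth functions on $G$ with $g_i=x_i$ for $i\le n$ and

$$dg_j=\sum_{k<j}L_{jk}(g)\,dg_k,\quad j>n. \tag{5-2}$$

Here each $L_{jk}$ is an affine function, which may involve all components of $g$. This is a variant of the Pfaffian chains of [Khov91].

Consider a feedforward network built from the units in table 5.1, where $u$ and $\tilde u$ are affine combinations of the inputs and of earlier unit values. Let $G$ be an open set on which all units are defined. Appending the listed entries unit by unit shows that the values of $p$ units belong to a chain of length at most $n+3p$.

| Unit | Entries added to the chain | Differentials |
|---|---|---|
| $u\cdot\tilde u$ | $a=u\tilde u$ | $da=\tilde u\,du+u\,d\tilde u$ |
| $\exp u$ | $a=\exp u$ | $da=a\,du$ |
| $\sin u$ or $\cos u$ | $a=\sin u,\ b=\cos u$ | $da=b\,du,\ db=-a\,du$ |
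| $\tanh u$ | $a=\tanh u,\ b=a^2$ | $da=(1-b)\,du,\ db=2a\,da$ |
| $1/u$ | $a=1/u,\ b=a^2$ | $da=-b\,du,\ db=2a\,da$ |
| $\ln u$ | $a,b$ as for $1/u$, and $c=\ln u$ | as for $1/u$, and $dc=a\,du$ |

Table 5.1 : Network units as chain entries

The Gaussian units and the Modified Logistic Units of [Cozz95] can be composed from these units.

## 5.3 A Matrix Riccati Form

*Theorem* (5.1): Let $g$ be a chain of length $s$ on $G$, and let each component of $f$ be an affine function of $g$. Then $x'=f(x)$ extends on $G$ to a system of degree at most two with at most $2s(s+1)$ variables, all of which are polynomials in $g$. In particular, $O((n+p)^2)$ variables suffice if $f$ is computed by $p$ units of table 5.1 and an affine output layer.

Proof:

Collect the coefficients of (5-2) in a strictly lower triangular $s\times s$ matrix $L(g)$, whose first $n$ rows are zero. Along every solution,

$$(I-L(g))\,g'=Ag+b. \tag{5-3}$$

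Here $A$ and $b$ are constant, the first $n$ rows of $Ag+b$ equal $f$, and its other rows are zero.

Let $L_1$ be the linear part of the affine map $L$. Define a second linear matrix function $L_2$ by $L_2(v)\,w=L_1(w)\,v$ for all $v,w\in\mathbb R^s$. We introduce

$$J=(I-L(g))^{-1},\quad v=g',\quad w=g'',\quad X=JL_1(v),\quad Y=JL_2(v). \tag{5-4}$$

The matrix $J$ is familiar from automatic differentiation (see [Grie08]). Since $L(g)$ is nilpotent, $J=\sum_{k<s}L(g)^k$ is a polynomial in $g$. So is $v=J(Ag+b)$, and hence so are $w$, $X$ and $Y$.

Differentiating the inverse matrix gives $J'=JL_1(v)J=XJ$. Differentiating (5-3) twice gives

$$(I-L(g))\,w'=2L_1(v)\,w+L_1(w)\,v+Aw.$$

We multiply this equation by $J$ and apply the product rule to $X$ and $Y$. The result is the closed system

$$\begin{aligned}g'&=v,&\qquad J'&=XJ,\\ v'&=w,&X'&=X^2+JL_1(w),\\ w'&=(2X+Y+JA)\,w,&Y'&=XY+JL_2(w).\end{aligned} \tag{5-5}$$

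All right-hand sides have degree at most two. The matrices $J-I$ and $X$ are strictly lower triangular, so at most $3s+s(s-1)+s^2=2s(s+1)$ variables are needed. ❑

The new variables are defined on all of $G$. For example (5-1), the chain has length $2p+1$. We obtain at most $4(p+1)(2p+1)$ variables, where monomial substitution requires exponentially many.

# 6. CONCLUSIONS

We have examined the growth in size that accompanies the transformation into Riccati form. For a system given by its terms, monomial substitution needs only $O(n+\tau\log^2 d)$ variables. This disproves the exponential conjecture of [Heme20] and places the associated decision problem in NP. For systems given by networks of the units in table 5.1, more general new variables keep the growth quadratic in the size of the network.

We have also seen that the monomial bound is close to the limit. The factor $\log^2 d$ is necessary up to $(\log\log d)^2$. For at most $m$ terms and variables and degree at most $32\log^2 m$, the worst case lies between the orders $m^2/\log\log m$ and $m^2(\log\log m)^2$.

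Several questions remain. The two lower bounds use different systems, so they do not show that the product $m^2\log^2 d$ is attained. They apply to monomial variables only, and we do not know whether the order $s^2$ in theorem (5.1) is optimal.

Our results concern size alone. The other reservations about the transformation in [Cozz95], namely the loss of numerical accuracy and the growing degree of the Taylor coefficients, are not affected.
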